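\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\Un}{\mathbin{\mathcal{U}}}
\newcommand{\Si}{\mathbin{\mathcal{S}}}
\newcommand{\fut}{\lozenge^{+}}
\newcommand{\past}{\lozenge^{-}}
\newcommand{\naf}{\mathsf{not}\;}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Nx}{\mathsf{N}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\Pt}{\mathit{Pt}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Fail}{\mathit{Fail}}
\newcommand{\rdom}{\mathrel{\triangleright}}
\newcommand{\ldom}{\mathrel{\triangleleft}}
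\DeclareMathOperator{\lfp}{lfp}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Und}{Und}

\title{Stable Reasoning in DatalogMTL over the Rationals Is Decidable\\
When the Well-Founded Model Is Undefined for a Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over the rational timeline, it is undecidable whether a DatalogMTL$^\neg$ program and a dataset have a stable model. We show that the well-founded model, recently defined by Pollaci through Approximation Fixpoint Theory, identifies a broad decidable case. Suppose that the time points at which this model is undefined form a region of finite total length, counting only atoms that feed an operator with a time bound. Then stable model existence, brave entailment, and cautious entailment are decidable. With numbers in binary, they are EXPSPACE-complete in data complexity and 2EXPSPACE-complete in combined complexity. The hypothesis is itself decidable, and it restricts neither the operators in rules nor the variability of models. It is also sharp as a condition on the region: inside every undefined region of infinite length, the three problems are undecidable. Our main tool is a polynomial-space satisfiability test for Until--Since logic over the rationals, extended with a positive simultaneous inductive definition.
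\end{abstract}

\section{Introduction}

DatalogMTL \cite{Brandt18} adds the operators of metric temporal logic to the recursive rules of Datalog. It is usually interpreted over the rationals, so that neither data nor rules depend on a fixed clock tick. With negation, it can describe choices as well as consequences. For example, the rules
\begin{align*}
\mathit{Inspect}(x)&\leftarrow \mathit{Campaign}(x)\wedge\naf\mathit{Skip}(x)\wedge\naf\past_{(0,2)}\mathit{Inspect}(x),\\
\mathit{Skip}(x)&\leftarrow \mathit{Campaign}(x)\wedge\naf\mathit{Inspect}(x),\\
\boxplus_{[0,30]}\mathit{Certified}(x)&\leftarrow \mathit{Inspect}(x)
\end{align*}
say that a site may be inspected at any moment of a campaign, that inspections are at least two days apart, and that each of them certifies the site for thirty days. Given the fact $\mathit{Campaign}(a)@[0,100]$, the stable models correspond to the admissible schedules.

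Reasoning over the rationals is PSPACE-complete in data complexity for programs without negation \cite{Walega19}, and it remains so with stratified negation \cite{Cucala21}. Such programs have at most one stable model, so they cannot express a choice. Wa{\l}\k{e}ga et al.\ \cite{Walega24} introduced the language DatalogMTL$^\neg$, which has unrestricted negation, and proved that the existence of a stable model is undecidable, even for a fixed propositional program. They recovered decidability by passing to the integers.

Pollaci \cite{Pollaci26} then placed DatalogMTL$^\neg$ within Approximation Fixpoint Theory (AFT) \cite{DMT00,DMT04}. This yields the same stable models, and in addition a \emph{well-founded model}: a three-valued interpretation with which all stable models agree wherever it is defined. In the example, it leaves $\mathit{Inspect}(a)$ undefined on $[0,100]$ and makes it false elsewhere.

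In this paper, we use the well-founded model to recover decidability on the rational timeline itself. Call an atom \emph{timed} if it feeds an operator whose interval has a finite non-zero endpoint. The \emph{undefined region} consists of the time points at which the well-founded model leaves a timed atom undefined. Our main result, Theorem~\ref{thm:main}, has three parts.

\begin{enumerate}
\item \emph{Decidability.} One can decide whether the undefined region has finite length. If it has, then stable model existence, brave entailment, and cautious entailment are decidable.
\item \emph{Exact complexity.} Under this hypothesis, and with numbers in binary, the three problems are EXPSPACE-complete in data complexity and 2EXPSPACE-complete in combined complexity.
\item \emph{Sharpness.} If $R$ is any undefined region of infinite length, then the three problems are undecidable on the inputs whose undefined region lies within $R$.
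\end{enumerate}

The hypothesis holds for stratified programs, for programs without time bounds, for scheduling problems with a bounded horizon, and for programs whose derivable facts are isolated events, even if these recur forever. Punctual intervals, recursion in both directions of time, and recursion through negation are all allowed.

The main difficulty is that stable models can be arbitrarily irregular inside the undefined region, and their facts can require transfinitely many derivation steps. We must therefore decide whether some labelling of a dense order admits a well-founded derivation. We show that, in the absence of time bounds, this takes only polynomial space (Theorem~\ref{thm:pspace}). This extends the PSPACE bound for Until--Since logic over dense time \cite{Reynolds10,Rabinovich12} to positive inductive definitions.

The paper is organized as follows. Section~\ref{sec:prel} recalls AFT and DatalogMTL$^\neg$. Section~\ref{sec:dense} treats inductive definitions over dense time. Section~\ref{sec:region} determines the shape of the undefined region, and Section~\ref{sec:stable} proves the main theorem. Section~\ref{sec:comparison} relates the results and the methods to earlier work.

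\section{Preliminaries}\label{sec:prel}

We first recall the part of AFT that we need, and then the language and its semantics as given in \cite{Pollaci26,Walega24}.

\subsection{AFT}

Let $L$ be a complete lattice, and let $\Theta\colon L\times L\to L$ be monotone in its first argument and antitone in its second. Then $(x,y)\mapsto(\Theta(x,y),\Theta(y,x))$ is an \emph{approximator}. The operator $\Gamma(y):=\lfp\Theta(\cdot,y)$ is antitone. The \emph{stable fixpoints} of the approximator are the pairs $x\leq y$ with $x=\Gamma(y)$ and $y=\Gamma(x)$. In consistent AFT the second least fixpoint is computed above $x$, which makes no difference since $\Gamma(x)\geq\Gamma(y)=x$.

The \emph{well-founded fixpoint} is the least precise stable fixpoint. It is the pair $(W_1,W_2)$ with $W_1=\lfp(\Gamma\circ\Gamma)$ and $W_2=\Gamma(W_1)$. Thus $W_1=\Gamma(W_2)$, and every $x$ with $x=\Gamma(x)$ satisfies $W_1\leq x\leq W_2$ \cite{DMT00,DMT04}.

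\subsection{DatalogMTL$^\neg$}

The timeline is $\QQ$. Intervals have rational or infinite endpoints, and numbers are written in binary. \emph{Formulas} are built from letters, $\top$, and $\bot$ by means of $\neg,\wedge,\vee$ and the operators $\boxplus_\delta,\boxminus_\delta,\Un_\delta,\Si_\delta$, where $\delta$ is a non-empty, non-negative interval. Given a set of time points for each letter,
\begin{itemize}
\item $\boxplus_\delta\alpha$ holds at $t$ if $\alpha$ holds at every $t'$ with $t'-t\in\delta$;
\item $\alpha\Un_\delta\gamma$ holds at $t$ if there is a \emph{witness} $t'$ with $t'-t\in\delta$ such that $\gamma$ holds at $t'$ and $\alpha$ holds throughout $(t,t')$.
\end{itemize}
The operators $\boxminus_\delta$ and $\Si_\delta$ are their mirror images. We put $\fut_\delta\gamma:=\top\Un_\delta\gamma$ and $\past_\delta\gamma:=\top\Si_\delta\gamma$, and we omit the subscript $(0,\infty)$. The size of a formula is its number of distinct subformulas.

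A \emph{metric atom} is built from function-free relational atoms, $\top$, and $\bot$ using temporal operators only. A \emph{rule} has the form
\[
M\leftarrow M_1\wedge\dots\wedge M_k\wedge\naf M_{k+1}\wedge\dots\wedge\naf M_l,
\]
where the $M_i$ are metric atoms, and $M$ is $\top$ or a relational atom, preceded by any number of boxes. Rules are \emph{safe}: each head variable occurs in one of $M_1,\dots,M_k$ outside the left operands of $\Si$ and $\Un$. A \emph{program} $\Pi$ is a finite set of rules. A \emph{dataset} $\db$ is a finite set of facts $P@\delta$, with $P$ a ground relational atom and $\delta$ an interval. By safety, no atom with a constant outside $\Pi$ and $\db$ is ever derived. Hence it suffices to ground $\Pi$ over the constants of $\Pi$ and $\db$ and at most one further constant. An \emph{interpretation} assigns a subset of $\QQ$ to each of the finitely many ground atoms. Interpretations form a complete lattice under inclusion.

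We present the approximator through one formula $\beta_P$ for each ground atom $P$. For every ground atom $Q$ we use letters $Q$ and $Q'$, and a letter $D_Q$ that holds where $\db$ asserts $Q$. In each ground rule, replace $\naf M_i$ by $\neg M_i'$, where $M_i'$ is $M_i$ with all its letters primed. Remove the boxes from heads by repeatedly turning $\boxplus_\delta M\leftarrow B$ into $M\leftarrow\past_\delta B$, and $\boxminus_\delta M\leftarrow B$ into $M\leftarrow\fut_\delta B$. Let $\beta_P$ be the disjunction of $D_P$ and all resulting bodies with head $P$. We define
\[
\Theta(I,J)(P):=\{t\mid \beta_P\text{ holds at $t$, with unprimed atoms read in $I$ and primed ones in $J$}\}.
\]
The approximator associated with $\Theta$ is the three-valued immediate consequence operator of \cite{Pollaci26}. Its well-founded fixpoint $(W_1,W_2)$ is the \emph{well-founded model}, and $P$ is \emph{undefined} on $W_2(P)\setminus W_1(P)$. A \emph{stable model} is an interpretation $I$ with $I=\Gamma(I)$. By \cite{Pollaci26}, these are the stable models of \cite{Walega24}. A fact is \emph{bravely} entailed if it holds in some stable model, and \emph{cautiously} entailed if it holds in all of them. In data complexity the program is fixed, and in combined complexity it is part of the input.

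\begin{definition}
An operator is \emph{quantitative} if its interval has a finite non-zero endpoint. A ground atom is \emph{timed} if it occurs in the body of a ground rule, and either that occurrence is in the scope of a quantitative operator or the head of the rule contains one. The \emph{undefined region} $\Und(\db,\Pi)$ is the set of time points at which some timed atom is undefined.
\end{definition}

We will see that $\Und(\db,\Pi)$ is a locally finite union of disjoint intervals. Its \emph{length} is the sum of their lengths.

\section{Inductive Definitions over Dense Time}\label{sec:dense}

In this section, all operators have the interval $(0,\infty)$, so formulas can be interpreted over any linear order. We first replace the leastness of a fixpoint by conditions on ordinal ranks. We then give rules for assembling ranked intervals, and prove that these rules need to be nested only linearly often.

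\begin{definition}
A \emph{theory} is a pair $(\Delta,\varphi)$. Here $\varphi$ is a formula, and $\Delta$ consists of one equation $P:=\eta_P$ for each of finitely many \emph{defined} letters $P$. No defined letter may occur under a negation in $\Delta$. A \emph{model} is a valuation in which $\varphi$ holds everywhere, and in which the defined letters form the least fixpoint of $\Delta$, given the other letters.
\end{definition}

\subsection{Ranks}

It is convenient to work over a complete order. Until the end of Section~\ref{sec:dense}, intervals are intervals of real numbers.

\begin{lemma}\label{lem:reals}
From a theory one can compute, in polynomial time, a theory without boxes that has a model over $[0,1]$ if and only if the given theory has a model over $\QQ$.
\end{lemma}
\begin{proof}
Take a new letter $V$. Require that $V$ is dense and omits the endpoints, using $\neg(\neg V\Un\top)$ and $V\to(\fut\top\wedge\past\top)$. Relativize the theory to $V$: replace $\alpha\Un\gamma$ by $(\neg V\vee\alpha)\Un(V\wedge\gamma)$ and $\boxplus\alpha$ by $\boxplus(\neg V\vee\alpha)$, do the same for the past, and then replace $\eta_P$ by $V\wedge\eta_P$ and $\varphi$ by $V\to\varphi$. Boxes can be removed because, over $[0,1]$, the formula $\boxplus\alpha$ is equivalent to $\neg\fut\top\vee(\alpha\Un(\alpha\wedge\neg\fut\top))$.

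A model over $\QQ\cong\QQ\cap(0,1)$ extends to a model of the new theory. Conversely, a model of the new theory restricts to a model of the old one over $V$, a dense order without endpoints. Write $(Q,s)\prec(P,t)$ if both facts hold and the first enters the least fixpoint at an earlier stage. The following statements are first-order in $<$, the letters, and $\prec$: the valuation is a fixpoint of $\Delta$; $\varphi$ holds everywhere; and whenever $P$ holds at $t$, so does $\eta_P$ with each defined $Q$ restricted to $\{s\mid(Q,s)\prec(P,t)\}$. They remain true in a countable elementary substructure. There $\prec$ is still well-founded, so the fixpoint is still the least one. By Cantor's theorem, the order of the substructure is isomorphic to $\QQ$.
\end{proof}

A \emph{value} is an ordinal or the symbol $\infty$, which exceeds all ordinals. A \emph{renaming} is a strictly increasing map between sets of values that fixes $0$ and $\infty$. Two tuples of values are \emph{isomorphic} if a renaming sends one to the other. Vectors of values are compared coordinatewise.

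\begin{definition}
A \emph{rank system} consists of the following.
\begin{itemize}
\item A finite set of variables, and a class of \emph{labels}, closed under isomorphism. A label is a vector with one value for each variable.
\item Finite sets of \emph{wires} $(u,v)$ and \emph{bounds} $(u,q)$. Each is a pair of variables, marked as \emph{forward} or \emph{backward}.
\item For each label $a$, a set $\cut(a)$ of wires, invariant under isomorphism, such that $a(u)\leq a(v)$ for every wire $(u,v)\notin\cut(a)$.
\end{itemize}
\end{definition}

For a wire $w=(u,v)$, the notation $a\to_w c$ means $c(v)\leq a(u)$ if $w$ is forward, and $a(v)\leq c(u)$ if $w$ is backward. In both cases,
\begin{equation}\label{eq:trans}
a\to_w e,\quad e\to_w c,\quad w\notin\cut(e)\qquad\text{imply}\qquad a\to_w c.
\end{equation}
We write $a\rdom b$ if $b(q)\leq a(u)$ for all forward bounds $(u,q)$, and $b\ldom c$ if $b(q)\leq c(u)$ for all backward bounds $(u,q)$.

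Let $\lambda$ assign labels to the points of $[x,y]$, where $x<y$. For $s<t$, let $\lambda(s,t)$ be the coordinatewise supremum of $\lambda$ on the open interval $(s,t)$. Let $\Phi(s,t)$ be the union of the sets $\cut(\lambda(z))$ for $z\in(s,t)$. We call $\lambda$ a \emph{run} if
\begin{itemize}
\item[(R1)] $\lambda(s)\to_w\lambda(t)$ whenever $s<t$ and $w\notin\Phi(s,t)$;
\item[(R2)] for each $s<y$ there is $t>s$ with $\lambda(s)\rdom\lambda(s,t)$, and for each $t>x$ there is $s<t$ with $\lambda(s,t)\ldom\lambda(t)$.
\end{itemize}
Both conditions amount to comparisons between values at individual points, so renamings preserve runs. By \eqref{eq:trans}, two runs that agree at a common endpoint can be concatenated.

\begin{lemma}\label{lem:ranks}
For every theory without boxes there is a rank system, with linearly many variables, wires, and bounds, such that the following holds. The theory has a model over $[0,1]$ if and only if there is a run on $[0,1]$ in which certain specified variables equal $\infty$ at $0$, and certain others at $1$. Labels and their cut sets can be recognized from their isomorphism types in polynomial time.
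\end{lemma}
\begin{proof}
Put $\bar\xi:=0$ if $\xi=\infty$, and $\bar\xi:=\infty$ otherwise. There is a variable $r_\theta$ for every subformula $\theta$. Labels must satisfy
\[
r_\top=0,\quad r_\bot=\infty,\quad r_{\neg\alpha}=\bar r_\alpha,\quad r_{\alpha\wedge\gamma}=\max(r_\alpha,r_\gamma),\quad r_{\alpha\vee\gamma}=\min(r_\alpha,r_\gamma),\quad r_\varphi<\infty.
\]
For a defined letter $P$ we require $r_{\eta_P}<r_P<\infty$ or $r_{\eta_P}=r_P=\infty$. For any other letter we require $r_P\in\{0,\infty\}$.

For each subformula $\theta=\alpha\Un\gamma$, write $u$ for $r_\theta$. Add variables $q,v,\bar u,\bar v$, whose values are determined by $q=\max(r_\alpha,u)$ and $v=\min(r_\gamma,q)$. Add the forward bound $(u,q)$ and two forward wires:
\[
(u,v),\text{ cut when }r_\gamma\leq q;\qquad\qquad(\bar u,\bar v),\text{ cut when }r_\alpha=\infty.
\]
If the first wire is not cut, then $u\leq q=v$. If the second is not cut, then $u<\infty$ implies $v<\infty$, that is, $\bar u\leq\bar v$. We specify $u=\infty$ at the point $1$. Since-formulas are treated symmetrically, and we omit them below.

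Suppose that a model is given. For a defined letter $P$, let $r_P(t)$ be the stage at which $t$ enters $P$, or $\infty$ if it never does. Put
\[
r_{\alpha\Un\gamma}(s):=\min_{t'>s}\,\max\Big(r_\gamma(t'),\sup_{s<z<t'}r_\alpha(z)\Big),
\]
with $\min\emptyset=\infty$. Each remaining letter gets the value $0$ where it holds and $\infty$ elsewhere, and the other variables are then determined. Now $r_\theta<\infty$ exactly where $\theta$ holds, and every point receives a label. If $t'$ attains the minimum for $s$, then $q\leq u(s)$ on $(s,t')$, which gives (R2). Condition (R1) for $(\bar u,\bar v)$ says that $\theta$ holds at $s$ whenever $\alpha$ holds on $(s,t)$ and $\gamma\vee(\alpha\wedge\theta)$ holds at $t$. This is true.

For the wire $(u,v)$, assume that it is not cut in $(s,t)$ and that $u(s)<\infty$. We show $v(t)\leq u(s)$ by induction on $u(s)$. Let $t'$ attain the minimum for $s$. If $t'>t$, then $v(t)\leq q(t)\leq u(s)$. If $t'=t$, then $v(t)\leq r_\gamma(t)\leq u(s)$. If $t'<t$, then $u(t')\leq q(t')<r_\gamma(t')\leq u(s)$, and the induction hypothesis gives $v(t)\leq u(t')$.

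Conversely, suppose that a run with the specified endpoint values is given. We claim that
\begin{equation}\label{eq:witness}
u(s)=\xi<\infty\quad\text{implies that some $t'>s$ has $r_\gamma(t')\leq\xi$ and $r_\alpha\leq\xi$ on $(s,t')$.}
\end{equation}
Indeed, $s<1$, so by (R2) there is a largest $t>s$ with $q\leq\xi$ on $(s,t)$. A point of $(s,t)$ that cuts $(u,v)$ can serve as $t'$. If there is no such point, then $v(t)\leq\xi$ by (R1). If $q(t)\leq\xi$, then $u(t)\leq\xi$, so $t<1$, and (R2) at $t$ contradicts the maximality of $t$. Hence $r_\gamma(t)\leq\xi$, and we take $t'=t$.

Let each letter $P$ hold where $r_P<\infty$. By induction on $\theta$, using \eqref{eq:witness} and the wire $(\bar u,\bar v)$, every $\theta$ holds exactly where $r_\theta<\infty$. So $\varphi$ holds everywhere, and the valuation is a fixpoint of $\Delta$. A second induction using \eqref{eq:witness} shows the following for ordinals $\xi$ and subformulas $\theta$ of $\Delta$: if $r_\theta(t)\leq\xi$, then $\theta$ still holds at $t$ when each defined $Q$ is restricted to $\{s\mid r_Q(s)\leq\xi\}$. Since $r_{\eta_P}<r_P$ wherever $P$ holds, transfinite induction on $r_P(t)$ shows that the valuation is the least fixpoint.
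\end{proof}

\subsection{Mosaics}

Fix a rank system. A \emph{mosaic} is a tuple $(a,b,c,\Phi)$, where $a$ and $c$ are labels, $b$ is a vector of values, and $\Phi$ is a set of wires. A run $\lambda$ on $[x,y]$ \emph{realizes} it if $\lambda(x)=a$, $\lambda(x,y)\leq b$, $\lambda(y)=c$, and $\Phi\subseteq\Phi(x,y)$. A mosaic is \emph{realizable} if some isomorphic mosaic is realized by a run. We use the following rules.

\begin{description}
\item[Product.] From $(a,b_1,e,\Phi_1)$ and $(e,b_2,c,\Phi_2)$, infer $(a,\max(b_1,e,b_2),c,\Phi_1\cup\cut(e)\cup\Phi_2)$. This operation is associative.

\item[Limit.] From $(a,b_1,a',\Phi)$, infer $(a,b,c,\Phi)$, provided that
\begin{itemize}
\item $(a,b,c)$ is isomorphic to $(a',b,c)$, and $a\leq a'$;
\item $b_1\leq b$, $a'\leq b$, and $b\ldom c$;
\item $a\to_w c$ for all $w\notin\Phi$.
\end{itemize}
The mirror image of this rule is also called Limit.

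\item[Shuffle.] From mosaics $(a_i,b_i,c_i,\Phi_i)$ for $1\leq i\leq k$, infer $(a,b',c,\Phi)$, provided that there are labels $e_0,\dots,e_l$ and a vector $b\leq b'$ such that
\begin{itemize}
\item all $a_i,b_i,c_i,e_j$ are at most $b$;
\item $\Phi$ is the union of all $\Phi_i$, $\cut(a_i)$, $\cut(c_i)$, and $\cut(e_j)$;
\item for every \emph{exit} $p\in\{a,c_1,\dots,c_k,e_0,\dots,e_l\}$ and \emph{entry} $p'\in\{c,a_1,\dots,a_k,e_0,\dots,e_l\}$, we have $p\rdom b$, $b\ldom p'$, and $p\to_w p'$ for all $w\notin\Phi$.
\end{itemize}
Here $k$ and $l$ lie between $0$ and the number of wires. In particular, there may be no premise.
\end{description}

\begin{lemma}\label{lem:sound}
If the premises of a rule are realizable, then so is its conclusion.
\end{lemma}
\begin{proof}
We first make room between values. Let $\lambda$ realize $\mu$, let $g$ be a renaming from $\mu$ to $\mu'$, and let the ordinal $\kappa>0$ exceed all ordinals in $\lambda$ and $\mu$. Write each $\xi<\kappa$ as $p+\zeta$, where $p$ is the greatest ordinal $p\leq\xi$ that is $0$ or occurs in $\mu$. The map $p+\zeta\mapsto\kappa\cdot g(p)+\zeta$ is a renaming. It turns $\lambda$ into a run realizing $\kappa\mu'$, the mosaic obtained from $\mu'$ by replacing each ordinal $\xi$ with $\kappa\cdot\xi$. There are finitely many isomorphism types of mosaics. So we can fix one $\kappa$ such that $\kappa\mu$ is realized by a run for every realizable $\mu$.

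For Product, multiply both premises by $\kappa$ and concatenate the two runs.

For Limit, let $h$ be the renaming that sends $(a,b,c)$ to $(a',b,c)$. It fixes the values in $b$ and $c$, and $h(\xi)\geq\xi$ on its domain. We pass to an isomorphic instance of the rule in which $h$ can be iterated. List $0$ and the ordinals in the instance as $0=\xi_0<\xi_1<\cdots$. Rename the fixed ordinals of $h$, in increasing order, to $0,\omega,\omega\cdot2,\dots$. Rename every other $\xi_i$ to $\omega\cdot p+2^i$, where $\omega\cdot p$ is the new name of the greatest fixed ordinal below $\xi_i$.

Now $h$ respects each block $[\omega\cdot p,\omega\cdot p+\omega)$ and fixes its least element. It does not decrease distances within a block. Indeed, if it moves offset $2^j$ to offset $2^{j'}$, then $j'>j$, and smaller arguments of the block go to offsets at most $2^{j'-1}\leq2^{j'}-2^j$. Therefore $h$ extends to a strictly increasing map of each block into itself.

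Let $\mu$ be the premise. All mosaics $h^n(\mu)$ are realizable, and each ends with the label with which the next begins. Choose $x_0<x_1<\cdots$ converging to $y$. Place a run realizing $\kappa h^n(\mu)$ on $[x_n,x_{n+1}]$, and label $y$ with $\kappa c$. Since $h$ fixes $b$, all interior labels are at most $\kappa b$, so (R2) holds at $y$. It remains to check (R1) for pairs $s<y$. Every wire in $\Phi$ is cut in $(s,y)$. If $w\notin\Phi$ is not cut there, choose $x_n>s$. From $a\to_wc$ we get $h^n(a)\to_wc$, and \eqref{eq:trans} applies at $x_n$.

For Shuffle, partition $(0,1)$ into dense sets, one for each premise and one for each $e_j$, all countable except the set for $e_0$. Replace each point belonging to a premise $\mu_i$ by a closed interval carrying a run that realizes $\kappa\mu_i$. Label each point belonging to $e_j$ with $\kappa e_j$, and add endpoints labelled $\kappa a$ and $\kappa c$. The resulting order is dense, complete, and separable, hence isomorphic to a closed real interval. We call the inserted intervals and the remaining single points its components.

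All interior labels are at most $\kappa b$. So the conditions on exits and entries give (R2) at the ends of components. Let $s<t$ lie in different components. Every wire in $\Phi$ is cut between them. For any other wire, the relation $\to_w$ holds from the right end of the component of $s$ to the left end of the component of $t$. Thus (R1) follows from \eqref{eq:trans}.
\end{proof}

No mosaic has \emph{depth at most $0$}. A mosaic has \emph{depth at most $e+1$} if it is a finite, non-empty product of conclusions of Limit or Shuffle whose premises have depth at most $e$. For a run $\lambda$, the depth of an interval $[s,t]$ is that of
\[
\mu(s,t):=(\lambda(s),\lambda(s,t),\lambda(t),\Phi(s,t)).
\]
The product of $\mu(s,z)$ and $\mu(z,t)$ is $\mu(s,t)$. Hence joining adjacent intervals of depth at most $e$ gives an interval of depth at most $e$.

The next lemma is the central step. Its bound does not depend on the ranks in the run, or on the number of their order types. The idea is that a complicated approach to a point can be replaced by a simple one found nearby, because omitting a segment can only lower suprema.

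\begin{lemma}\label{lem:depth}
In every run, each interval $[x,y]$ with $x<y$ has depth at most $3|\Phi(x,y)|+3$.
\end{lemma}
\begin{proof}
We use induction on the size of $\Phi:=\Phi(x,y)$, and put $d:=3|\Phi|$. All points below lie in $[x,y]$, and all intervals are non-degenerate. Each definition and each step has a mirror image, which we use freely.

Call $[s,t]$ \emph{full} if $\Phi(s,t)=\Phi$, and \emph{small} otherwise. By the induction hypothesis, small intervals have depth at most $d$. Let $K^+$ be the set of $s<y$ for which all intervals $[s,t]$ are full. Let $K^-$ be the set of $t>x$ for which all intervals $[s,t]$ are full, and put $K:=K^+\cup K^-$. A limit of $K$ from the left lies in $K^-$, and a limit from the right lies in $K^+$. So $K$ is closed.

A point $s<t$ is \emph{close to} $t$ if $\lambda(s,t)\ldom\lambda(t)$. By (R2), this holds for all $s$ in some left neighbourhood of $t$. A point $z$ is \emph{right-good at depth $e$} if there are arbitrarily short intervals $[z,z']$ of depth at most $e$. Every $z<y$ outside $K^+$ is right-good at depth $d$. An \emph{ascending $e$-chain} is an infinite sequence $x_0<x_1<\cdots$ in which every $[x_n,x_{n+1}]$ is full and has depth at most $e$.

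\smallskip\noindent\emph{Step 1. If an ascending $e$-chain lies below $t$, and $x_0$ is close to $t$, then $[x_0,t]$ has depth at most $e+1$.}

The chain need not converge to $t$. The vectors $\lambda(x_n,t)$ are non-increasing, so they are eventually equal to some $b$, and $b\ldom\lambda(t)$. From then on, infinitely many tuples $(\lambda(x_n),b,\lambda(t))$ are isomorphic. A finite product of well-orders is a well-quasi-order, so two of their indices $i<j$ satisfy $\lambda(x_i)\leq\lambda(x_j)$. By (R1), $\lambda(x_i)\to_w\lambda(t)$ for all $w\notin\Phi$. Hence Limit infers $\mu(x_i,t)$ from $\mu(x_i,x_j)$. If $i>0$, we join $[x_0,x_i]$ on the left.

\smallskip\noindent\emph{Step 2. Let $e\geq d$, $t\in K^-$, and $s<t$, and let all points of $[s,t)$ be right-good at depth $e$. Then an ascending $e$-chain starts at $s$ and lies below $t$. If moreover $s$ is close to $t$, then $[s,t]$ has depth at most $e+1$.}

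Given $z\in[s,t)$, let $k\geq z$ be the largest point such that $k=z$ or $[z,k]$ is small. It exists because $\Phi(z,k)$ is the increasing union of the sets $\Phi(z,z')$ for $z<z'<k$, and $\Phi$ is finite. Since $[z,t]$ is full, $k<t$. Choose $k'\in(k,t)$ such that $[k,k']$ has depth at most $e$. Then $[z,k']$ is full and has depth at most $e$. Repeating this construction from $s$ gives the chain. The last assertion follows from Step~1.

\smallskip\noindent\emph{Step 3. Suppose that, for every $z\in[s,t]$, all sufficiently short subintervals of $[s,t]$ with endpoint $z$ have depth at most $e$. Then so has $[s,t]$.}

Let $z$ be the supremum of the $z'\leq t$ for which $[s,z']$ has depth at most $e$. The assumption on the left of $z$ shows that $[s,z]$ has depth at most $e$. The assumption on the right of $z$ then shows that $z=t$.

\smallskip\noindent\emph{Step 4. Every open interval $J\subseteq(x,y)$ that meets $K$ has the following property or its mirror image:}
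\begin{itemize}
\item[$(*)$] \emph{there is $g\in J$ such that $[g,t]$ has depth at most $d+1$ for every $t\geq\sup J$ to which $g$ is close.}
\end{itemize}

If $J$ contains an ascending or a descending $d$-chain, we apply Step~1. So assume that it contains neither. By Step~2, every point of $K^-\cap J$ is then a limit of $K$ from the left. Likewise, every point of $K^+\cap J$ is a limit of $K$ from the right. In particular, $K\cap J$ has no isolated points.

A \emph{gap} is an interval $[p',p]\subseteq J$ that meets $K$ exactly in its endpoints. For a gap we have $p'\notin K^+$ and $p\notin K^-$. Hence $p'\in K^-$ and $p\in K^+$, and the gap has depth at most $d$ by Step~3.

Among the open subintervals of $J$ that meet $K$, choose $O$ such that the supremum $b$ of $\lambda$ on $O$ is minimal. Every open subinterval of $O$ that meets $K$ then has the same supremum. We claim that for all $p\in K^+\cap O$ and $p'\in K^-\cap O$, in whichever order they occur,
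\begin{equation}\label{eq:homog}
\lambda(p)\rdom b,\qquad b\ldom\lambda(p'),\qquad\lambda(p)\to_w\lambda(p')\quad\text{for all }w\notin\Phi.
\end{equation}
The first two relations follow from (R2). For the third, let $w=(u,v)\notin\Phi$ be forward. For $s<s'$ in $O$ we have $\lambda(s')(u)\leq\lambda(s')(v)\leq\lambda(s)(u)$. Thus $\lambda(p')(v)\leq b(u)$. Also $b(u)\leq\lambda(p)(u)$, because the part of $O$ after $p$ meets $K$. Backward wires are symmetric.

The set $K\cap O$ is non-empty, closed in $O$, and without isolated points, so it is uncountable. Only countably many of its points fail to be two-sided limits of $K$. Let $g\in O$ be a two-sided limit, and let $t\geq\sup J$ be a point to which $g$ is close. Choose $g'\in K\cap O$ with $g'>g$. Since $[g,g']$ is full, each $w\in\Phi$ is cut at some $z_w\in(g,g')$. The point $z_w$ either is a two-sided limit of $K$, or belongs to a gap contained in $[g,g']$.

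Apply Shuffle, with the mosaics of these gaps as premises. As labels $e_j$, take $e_0=\lambda(g)$ and the labels of those $z_w$ that are two-sided limits. Take $a=\lambda(g)$, $c=\lambda(t)$, and $b'=\lambda(g,t)\geq b$. The conditions on exits and entries follow from \eqref{eq:homog}, except those involving the entry $c$. For these, we have $b\leq b'\ldom c$, and (R1) applies because every exit is the label of a point before $t$. The conclusion is $\mu(g,t)$, which proves $(*)$.

\smallskip\noindent\emph{Step 5. Every $t>x$ is left-good at depth $d+2$.}

We may assume that $t\in K^-$. Let $s<t$ be any point close to $t$. If some open interval $J\subseteq(s,t)$ has property $(*)$, then $[g,t]$ has depth at most $d+1$ for some $g\in(s,t)$.

Otherwise, we show that every $z\in[s,t)$ is right-good at depth $d+1$. We may assume that $z\in K^+$. Let $z'\in(z,t)$ be any point close to $z$. If $(z,z')$ meets $K$, then by Step~4 it has the mirror image of $(*)$. If it does not meet $K$, then its points are left-good at depth $d$, and the mirror image of Step~2 applies. In both cases, some $[z,g]$ with $g\in(z,z')$ has depth at most $d+1$, as required. Step~2 now shows that $[s,t]$ has depth at most $d+2$.

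\smallskip
To finish, the mirror image of Step~5 says that all points below $y$ are right-good at depth $d+2$. By Step~2, if $t\in K^-$, then \emph{all} sufficiently short intervals $[s,t]$ have depth at most $d+3$. The same holds if $t\notin K^-$, since these intervals are then small. The mirror statement holds too, so $[x,y]$ has depth at most $d+3$ by Step~3.
\end{proof}

\begin{theorem}\label{thm:pspace}
Whether a theory has a model over $\QQ$ can be decided in polynomial space.
\end{theorem}
\begin{proof}
Apply Lemmata~\ref{lem:reals} and~\ref{lem:ranks}, and let $k$ be the number of wires. The isomorphism type of a mosaic, or of a rule instance, can be stored and checked in polynomial space.

The following nondeterministic procedure tests a type at level $e$. If $e=0$, it rejects. Otherwise it guesses factors one at a time, storing only the type of their product so far, which it updates by guessing an instance of Product. For each factor it guesses an instance of Limit or Shuffle with a conclusion of that type, and tests the premises in turn at level $e-1$. It may accept when the product has the given type.

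The procedure accepts the type of every mosaic of depth at most $e$. By Lemma~\ref{lem:sound}, it accepts only realizable types. So, by Lemma~\ref{lem:depth}, the run required in Lemma~\ref{lem:ranks} exists if and only if some type with the specified endpoint values is accepted at level $3k+3$. Each level uses polynomial space, and Savitch's theorem removes the nondeterminism.
\end{proof}

\section{The Undefined Region of the Well-Founded Model}\label{sec:region}

We return to a program $\Pi$ and a dataset $\db$ over $\QQ$. We first reduce all quantitative operators to shifts by one unit. We then show that the undefined region either has a bounded interior or contains a periodically repeated interval.

After rescaling time, all finite endpoints in $\Pi$ are integers. Let the letter $\Int$ hold exactly on $\ZZ$. The \emph{shifts} $\X\alpha$ and $\X^{-1}\alpha$ hold at $t$ if $\alpha$ holds at $t+1$ and at $t-1$, respectively. Splitting $(t,t+1)$ at the integer inside it, if there is one, gives
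\begin{align*}
\boxplus_{(0,1)}\alpha&\equiv\big(\Int\wedge(\alpha\Un\Int)\big)\vee\big(\neg\Int\wedge(\alpha\Un(\Int\wedge\alpha))\wedge\X(\alpha\Si\Int)\big),\\
\alpha\Un_{(0,1)}\gamma&\equiv(\alpha\Un\gamma)\wedge\big((\neg\Int\wedge(\neg\Int\Un\gamma))\vee\X(\neg\Int\Si(\neg\Int\wedge\gamma))\big).
\end{align*}
Every interval in $\Pi$ is a finite union of intervals $[k,k]$ and $k+\delta$, where $k\in\NN$ and $\delta$ is $(0,1)$ or $(0,\infty)$. A union becomes a conjunction for $\boxplus$ and a disjunction for $\Un$. Reading a box over the empty interval as $\top$, we have
\begin{align*}
\boxplus_{[k,k]}\alpha&\equiv\X^k\alpha,&\alpha\Un_{[k,k]}\gamma&\equiv\boxplus_{(0,k)}\alpha\wedge\X^k\gamma,\\
\boxplus_{k+\delta}\alpha&\equiv\X^k\boxplus_\delta\alpha,&\alpha\Un_{k+\delta}\gamma&\equiv\boxplus_{(0,k]}\alpha\wedge\X^k(\alpha\Un_\delta\gamma).
\end{align*}
Using these equivalences and their mirror images, we rewrite each $\beta_P$ so that it contains only shifts and operators with interval $(0,\infty)$. The rewritten formulas have two properties. Under a negation there occur only primed atoms and $\Int$. Under a shift there occur only timed atoms, primed or not, and $\Int$.

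Let $n$ be the total size of these formulas and of the rescaled dataset. It is polynomial in the size of $\db$ for a fixed program, and at most exponential in the size of the input in general.

Following the ruler construction of \cite{Walega19}, consider the \emph{grid} of all integer translates of $0$, of $1/2$, and of the finite endpoints in $\db$. Let $m\geq2$ be the number of grid points in $[0,1)$. The \emph{cells} are the grid points and the open intervals between consecutive ones. We enumerate them in order as $(c_i)_{i\in\ZZ}$, with $c_0=\{0\}$. Thus $c_i$ is open exactly when $i$ is odd, and $c_{i+2m}=c_i+1$. Let $\Pt$ hold exactly at the grid points.

\begin{lemma}\label{lem:cells}
Let $\theta$ be a subformula of some $\beta_P$, with shifts nested at most $r$ times, and let $c$ be a cell. If the letters of $\theta$ are constant on each cell $c+k$ with $|k|\leq r$, then $\theta$ is constant on $c$. Consequently, $W_1$, $W_2$, and all stages of the iteration of $\Theta(\cdot,W_2)$ from the empty interpretation are constant on every cell.
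\end{lemma}
\begin{proof}
We use induction on $\theta$. Boolean connectives and shifts are immediate. Let $c$ be open, with $\alpha$ and $\gamma$ constant on $c$. If $\alpha$ is false on $c$, then so are $\alpha\Un\gamma$ and $\boxplus\alpha$. If $\alpha$ and $\gamma$ are true on $c$, then so is $\alpha\Un\gamma$. In the remaining cases, the truth value depends only on the points after $c$. The past operators are symmetric.

Interpretations that are constant on cells are therefore closed under $\Theta$. They are also closed under unions, and hence under $\Gamma$. The last assertion follows by transfinite induction.
\end{proof}

So $\Und(\db,\Pi)$ is a union of cells. To locate them, we use a theorem of Vardi \cite{Vardi98}, in the special case of $\omega$-words. A two-way alternating parity automaton of size $k$ can be converted into an equivalent nondeterministic B\"uchi automaton with $2^{\poly(k)}$ states, in time polynomial in this number and in the size of the alphabet.

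\begin{proposition}\label{prop:region}
Exactly one of the following cases holds, and one can decide which in time $2^{\poly(n)}$.
\begin{enumerate}
\item The undefined region has finite length. Its open cells, and the finite endpoints in $\db$, lie in $[-H_0,H_0]$ for an integer $H_0\leq2^{\poly(n)}$ that can be computed within the same time.
\item The undefined region contains $\bigcup_{k\in\NN}(c+kp)$ for some open cell $c$ and some integer $p\neq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:cells}, the well-founded model can be computed on sets of cells. Write $\bigcirc$ for the step to the next cell. On sets of cells, $\X$ is $\bigcirc^{2m}$, and
\begin{align*}
\alpha\Un\gamma&=\mu Z.\,(\Pt\wedge{\bigcirc}Z)\vee\big(\neg\Pt\wedge\alpha\wedge(\gamma\vee{\bigcirc}(\gamma\vee(\alpha\wedge Z)))\big),\\
\boxplus\alpha&=\nu Z.\,(\Pt\vee\alpha)\wedge{\bigcirc}(\alpha\wedge Z),
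\end{align*}
where $\mu$ and $\nu$ denote least and greatest fixpoints. The past operators are symmetric. The complement of $\Gamma(I)$ is $\nu Y.\,\neg\Theta(\neg Y,I)$, so
\[
W_1=\mu I.\,\Theta\big(I,\neg\,\nu Y.\,\neg\Theta(\neg Y,I)\big).
\]
After negations are pushed inwards, this is a system of fixpoint equations of size $\poly(n)$ in the two-way $\mu$-calculus. The usual translation gives a two-way alternating parity automaton whose states are its subformulas. The components of $I$ have priority $3$, those of $Y$ have priority $2$, the temporal least fixpoints have priority $1$, and all other states have priority $0$. The same applies to $W_2=\Gamma(W_1)$, and such automata are closed under Boolean operations at linear cost.

Let $\pi$ be the $\omega$-word whose $i$-th symbol lists the letters among $\Pt,\Int,D_P$ that hold on $c_i$, and those that hold on $c_{-i}$, and indicates whether $i=0$. An automaton can simulate a walk on $\ZZ$ by remembering a sign. Let $\pi_i$ be $\pi$ with position $i$ marked. By Vardi's theorem, we obtain a B\"uchi automaton with $s\leq2^{\poly(n)}$ states that accepts $\pi_i$ if and only if $c_i\subseteq\Und(\db,\Pi)$. The cells $c_{-i}$ are treated in the same way.

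Write $\pi=\rho\sigma^\omega$, where $|\sigma|=2m$, and $|\rho|\leq2^{\poly(n)}$ is a multiple of $2m$ that reaches past all finite endpoints in $\db$. For odd $j<2m$, let $\sigma_j$ be $\sigma$ with position $j$ marked. The set of $k$ for which $\rho\sigma^k\sigma_j\sigma^\omega$ is accepted is recognized by a unary finite automaton with $s$ states, computable in time $2^{\poly(n)}$. Either this set lies below $s$, or it contains an infinite arithmetic progression, by pumping. Reachability tests decide which. If all these sets lie below $s$, we are in the first case. Otherwise we are in the second, and the length is infinite.
\end{proof}

\section{The Complexity of Stable Reasoning}\label{sec:stable}

We now reduce the first case of Proposition~\ref{prop:region} to Theorem~\ref{thm:pspace}. Far from the origin, shifts will act on whole cells. Near the origin, we will stack the unit intervals, so that a shift becomes a change of letter. We then prove the lower bounds.

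Fix $H_0$ as in the first case. Call an interpretation \emph{tame} if every timed atom is constant on every cell not contained in $[-H_0,H_0]$. Every interpretation between $W_1$ and $W_2$ is tame, and hence so is every stable model.

Let $r$ bound the nesting of shifts, and put $H:=H_0+r+2$. The \emph{weak reading} of $\X\alpha$ at $t$ is the usual one if $t$ and $t+1$ both lie in $[-H,H)$. Otherwise it demands that $\alpha$ hold throughout the cell of $t+1$. The weak reading of $\X^{-1}$ is analogous. Let $\widetilde\Theta$ be $\Theta$ with all shifts read weakly. The stages by which a stable model is derived need not be tame, so the following lemma requires an argument.

\begin{lemma}\label{lem:weak}
An interpretation $I$ is a stable model if and only if it is tame and $I=\lfp\widetilde\Theta(\cdot,I)$.
\end{lemma}
\begin{proof}
Only timed atoms and $\Int$ occur under shifts. So, by Lemma~\ref{lem:cells} and the choice of $H$, the two readings agree on every subformula whose atoms are read in tame interpretations. In particular, $\widetilde\Theta(J,I)=\Theta(J,I)$ for tame $I$ and $J$. If only $I$ is tame, the readings still agree under negations, where no unprimed atom occurs. Since a weak shift implies the usual one, we then have $\widetilde\Theta(J,I)\subseteq\Theta(J,I)$ for all $J$.

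Let $I$ be tame with $I=\lfp\widetilde\Theta(\cdot,I)$. The last inclusion gives $I\subseteq\Gamma(I)$. Moreover $\Theta(I,I)=\widetilde\Theta(I,I)=I$, which gives $\Gamma(I)\subseteq I$.

Conversely, let $I$ be stable, and put $J:=\lfp\widetilde\Theta(\cdot,I)$. Then $I$ is tame and $J\subseteq I\subseteq W_2$. The stages $T_\xi$ of the iteration of $\Theta(\cdot,W_2)$ are tame by Lemma~\ref{lem:cells}. If $T_\xi\subseteq J$, then
\[
T_{\xi+1}=\Theta(T_\xi,W_2)\subseteq\Theta(T_\xi,I)=\widetilde\Theta(T_\xi,I)\subseteq J.
\]
By transfinite induction, $W_1=\Gamma(W_2)\subseteq J$. So $J$ lies between $W_1$ and $W_2$, and is tame. It follows that $\Theta(J,I)=\widetilde\Theta(J,I)=J$, and therefore $I=\Gamma(I)\subseteq J$.
\end{proof}

\begin{lemma}\label{lem:fold}
Given $H_0$, one can construct in time $\poly(n,H_0)$ a theory that has a model over $\QQ$ if and only if $\db$ and $\Pi$ have a stable model. For given atoms $Q$ and $P$, one can also require that the stable model $I$ satisfy, or that it violate, $I(Q)\subseteq I(P)$.
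\end{lemma}
\begin{proof}
We first describe the grid, using letters $\Zero$ and $C_j$, with $j$ taken modulo $2m$. Here $\Pt$ abbreviates the disjunction of the $C_j$ with even $j$. We require that exactly one $C_j$ holds at each point, that $\Zero$ holds at exactly one point, and that this point satisfies $C_0$. For even $j$ we require
\[
C_j\to(C_{j+1}\Un C_{j+2})\wedge(C_{j-1}\Si C_{j-2}).
\]
We also define a letter $F$ by
\[
F:=\Zero\vee\big(\Pt\wedge((\neg\Pt\Un F)\vee(\neg\Pt\Si F))\big),
\]
and require $\fut F\wedge\past F$. Every $\Pt$-point has a next and a previous one, and $F$ consists of those reached from $\Zero$ in finitely many steps. Since $F$ is unbounded in both directions, it contains all $\Pt$-points. By Cantor's theorem, an order automorphism of $\QQ$ turns any model into one in which $\Zero$ marks $0$ and $C_j$ marks the cells $c_i$ with $i\equiv j$. We assume this from now on.

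The formula
\[
\Nx\chi:=\bigvee_j\big(C_j\wedge((\neg C_{j+1}\vee\chi)\Un C_{j+2})\big)
\]
says that $\chi$ holds throughout the next cell. Let $\Nx^{-1}$ be its mirror image. Put $\mathsf{A}\chi:=\boxminus\chi\wedge\chi\wedge\boxplus\chi$ and $\mathsf{E}\chi:=\past\chi\vee\chi\vee\fut\chi$. None of these places $\chi$ under a negation.

Split the timeline into the pieces $Z_1<\dots<Z_l$ given by $(-\infty,-H)$, the intervals $[k,k+1)$ for $-H\leq k<H$, and $[H,\infty)$. Translate the first piece onto $(-\infty,0)$, each bounded piece onto $[0,1)$, and the last piece onto $[1,\infty)$. The point $1$ is defined by $\Nx^{-2m}\Zero$, so the image of $Z_i$ is defined by a formula $z_i$ in the letters $\Zero$ and $C_j$. The \emph{folding} of a set $Y\subseteq\QQ$ is the tuple of the translates of the sets $Y\cap Z_i$.

For each atom $P$ we introduce letters $P_i$ and $P'_i$, for $1\leq i\leq l$. For each subformula $\theta$ we now define formulas $\theta_1,\dots,\theta_l$ with the following property: if the new letters hold the foldings of the old ones, then the $\theta_i$ define the folding of $\theta$ under the weak reading.

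Each of $\top$, $\bot$, $\Int$, and $D_P$ becomes the conjunction of $z_i$ with a disjunction of letters $C_j$. The translation commutes with $\wedge$ and $\vee$, and $(\neg\alpha)_i:=z_i\wedge\neg\alpha_i$. Writing $\hat\alpha_i$ for $\neg z_i\vee\alpha_i$, we put
\begin{align*}
(\boxplus\alpha)_i&:=z_i\wedge\boxplus\hat\alpha_i\wedge\bigwedge_{j>i}\mathsf{A}\hat\alpha_j,\\
(\alpha\Un\gamma)_i&:=z_i\wedge\Big((\alpha_i\Un\gamma_i)\vee\bigvee_{j>i}\big(\boxplus\hat\alpha_i\wedge\bigwedge_{i<k<j}\mathsf{A}\hat\alpha_k\wedge\mathsf{E}(\gamma_j\wedge\boxminus\hat\alpha_j)\big)\Big).
\end{align*}
The disjunct with index $j$ describes a witness in $Z_j$. If $Z_i$ and $Z_{i+1}$ are both bounded, we put $(\X\alpha)_i:=\alpha_{i+1}$. Otherwise we put
\[
(\X\alpha)_i:=z_i\wedge\Nx^{2m}(\alpha_i\vee\alpha_{i+1}),\qquad\text{where }\alpha_{l+1}:=\bot.
\]
This is the weak reading, because $Z_1$ and $Z_2$ are translated by the same amount, and so are $Z_{l-1}$ and $Z_l$. The past operators are symmetric.

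Add the equations $P_i:=(\beta_P)_i$. No defined letter occurs under a negation in them. Add the requirements $P_i\to z_i$ and $P_i\leftrightarrow P'_i$. To express tameness, require $P_i\to\Nx\Nx^{-1}P_i$ for each timed $P$ and each piece $Z_i$ not contained in $[-H_0,H_0)$.

In a model, the primed letters hold the folding of a tame interpretation $I$. Folding commutes with unions, so the stages of the equations for the $P_i$ are the foldings of the stages of $\widetilde\Theta(\cdot,I)$. Hence the models correspond exactly to the tame $I$ with $I=\lfp\widetilde\Theta(\cdot,I)$. By Lemma~\ref{lem:weak}, these are the stable models. For the last assertion, add $\bigwedge_i\mathsf{A}(Q_i\to P_i)$ or its negation.
\end{proof}

One construction gives all the lower bounds. As in the lower bounds for bounded metric temporal logic \cite{BMOW07,ORW09}, we use density to fit a long computation into a short time. Each unit interval will hold the whole history of one tape cell.

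We describe a deterministic Turing machine in the usual way, by an alphabet $\Sigma$ and a function $f\colon\Sigma^3\to\Sigma$ that updates a cell from its neighbourhood. The tape has cells $0,\dots,N$, with fixed end markers $\#$ at $0$ and $N$. We allow $N=\infty$, in which case there is no right marker. The machine accepts if the symbol $\mathit{acc}$ ever appears.

\begin{lemma}\label{lem:machine}
For each such machine there is a propositional program $\Pi$ with the following property. From an input word, a tape length $N$ in binary or $N=\infty$, and a rational $\varepsilon\in(0,1)$, one can compute in polynomial time a dataset $\db$ such that
\begin{enumerate}
\item $\db$ and $\Pi$ have a stable model if and only if the machine accepts;
\item no atom is undefined outside the intervals $[k,k+\varepsilon)$, where $k$ ranges over the tape cells.
\end{enumerate}
\end{lemma}
\begin{proof}
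The dataset contains $\Zero@[0,0]$, $G@(0,\varepsilon)$, and $\mathit{Tape}@[0,N+1)$. It also makes $\mathit{In}_\sigma$ true at a tape position $k$ exactly when cell $k$ initially contains $\sigma$. One interval suffices for all the blanks. For $\sigma,\tau,\upsilon\in\Sigma$, the program has the rules
\begin{align*}
A&\leftarrow\Zero,&A&\leftarrow\mathit{Tape}\wedge\past_{[1,1]}A,\\
M&\leftarrow\Zero,&M&\leftarrow\mathit{Tape}\wedge\past_{[1,1]}M,\\
M&\leftarrow G\wedge\naf\bar M,&\bar M&\leftarrow\naf M,\\
S_\sigma&\leftarrow A\wedge\mathit{In}_\sigma,&B_\sigma&\leftarrow M\wedge(\bar M\Si S_\sigma)\wedge\naf A,\\
S_\#&\leftarrow B_\#,&S_{f(\sigma,\tau,\upsilon)}&\leftarrow\past_{[1,1]}B_\sigma\wedge B_\tau\wedge\fut_{[1,1]}B_\upsilon,
\end{align*}
together with $\Fail\leftarrow\Zero\wedge\naf\fut S_{\mathit{acc}}\wedge\naf\Fail$.

Ignore the last rule for a moment. There is then one stable model for each subset of $(0,\varepsilon)$. In it, $M$ holds on that subset and at $0$, and this pattern is copied to every unit interval of the tape. The atom $\bar M$ is the complement of $M$, and $A$ marks the integers on the tape.

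Let $0=t_0<t_1<\cdots$ list those points of the pattern that have finitely many predecessors in it. The atom $B_\sigma$ holds at a non-integer $M$-point exactly when that point has an immediately preceding $M$-point at which $S_\sigma$ holds. By induction on $j$, the rules derive $S_\sigma$ at $k+t_j$ whenever cell $k$ contains $\sigma$ after $j$ steps. These facts, together with the corresponding facts for $B_\sigma$, are closed under the rules, so no others are derived. The last rule keeps exactly the models in which $S_{\mathit{acc}}$ holds somewhere. The pattern can be any finite set containing $0$ within $[0,\varepsilon)$, so the first claim follows.

For the second claim, no interpretation $\Gamma(J)$ contains $M$, $S_\sigma$, $B_\sigma$, or $\Fail$ outside the stated intervals. So these atoms are false there in the well-founded model, and $\bar M$ is true. The remaining atoms do not depend on negation.
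\end{proof}

\begin{theorem}\label{thm:main}
Consider DatalogMTL$^\neg$ over $\QQ$, with numbers written in binary.
\begin{enumerate}
\item It is decidable whether $\Und(\db,\Pi)$ has finite length. For a fixed program, this takes exponential time.
\item On the inputs for which it has finite length, stable model existence, brave entailment, and cautious entailment are EXPSPACE-complete in data complexity and 2EXPSPACE-complete in combined complexity. The lower bound for data complexity holds for a fixed propositional program.
\item Let $R$ be the undefined region of some program and dataset, and suppose that $R$ has infinite length. Then there is a propositional program $\Pi_R$ for which the three problems are undecidable on the datasets $\db$ with $\Und(\db,\Pi_R)\subseteq R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 is Proposition~\ref{prop:region}.

For the upper bounds in Item~2, compute $H_0\leq2^{\poly(n)}$, and apply Lemma~\ref{lem:fold} and Theorem~\ref{thm:pspace}. This takes space $2^{\poly(n)}$, which is exponential for a fixed program and doubly exponential in general. To decide entailment of $P@\delta$, first add the fact $Q@\delta$ for a new atom $Q$. This leaves the undefined region unchanged. Then use the last assertion of Lemma~\ref{lem:fold}.

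For the lower bounds, it suffices to treat existence. Indeed, a stable model exists if and only if a fact of $\db$ is bravely entailed, and if and only if a fact about a new atom is not cautiously entailed.

For data complexity, fix a machine that decides an EXPSPACE-complete language in space $2^\ell$ on inputs of length $\ell$. Apply Lemma~\ref{lem:machine} with $N=2^\ell+2$. The undefined region is then bounded.

For combined complexity, we let the program compute the tape length $N=2^{2^k}-1$, where $k$ is polynomial in $\ell$. Let $\mathbf x$ and $\mathbf y$ range over $\{0,1\}^k$. With $O(k)$ positive rules we define, at all time points, the predicates $\mathit{First}$, $\mathit{Last}$, and $\mathit{Succ}$ of the lexicographic order. Replace the second rule for $A$ by
\begin{align*}
\mathit{Carry}(\mathbf x)&\leftarrow A\wedge\mathit{First}(\mathbf x),\\
\mathit{Carry}(\mathbf y)&\leftarrow\mathit{Carry}(\mathbf x)\wedge\mathit{One}(\mathbf x)\wedge\mathit{Succ}(\mathbf x,\mathbf y),\\
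\mathit{End}&\leftarrow\mathit{Carry}(\mathbf x)\wedge\mathit{One}(\mathbf x)\wedge\mathit{Last}(\mathbf x),\\
\boxplus_{[1,1]}\mathit{One}(\mathbf x)&\leftarrow\mathit{One}(\mathbf x)\wedge\naf\mathit{Carry}(\mathbf x),\\
\boxplus_{[1,1]}\mathit{One}(\mathbf x)&\leftarrow\mathit{Carry}(\mathbf x)\wedge\naf\mathit{One}(\mathbf x),\\
\boxplus_{[1,1]}A&\leftarrow A\wedge\naf\mathit{End}.
\end{align*}
These atoms can be derived only at non-negative integers. By induction on time, the well-founded model is two-valued on them, and $\mathit{One}$ represents the number $j$ in binary at each time $j\leq N$. Thus $A$ holds at $0,\dots,N$, and $\mathit{End}$ holds only at $N$. We replace the facts for the tape, the right marker, and the blanks by the rules
\[
\boxplus_{[0,1)}\mathit{Tape}\leftarrow A,\qquad\mathit{In}_\#\leftarrow\mathit{End},\qquad\mathit{In}_{\mathit{blank}}\leftarrow A\wedge\past_{(\ell,\infty)}\Zero\wedge\naf\mathit{End}.
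\]
The simulation of Lemma~\ref{lem:machine} now runs on a tape of doubly exponential length. Since $\mathit{Tape}$ is false in the well-founded model outside $[0,N+1)$, the undefined region is again bounded.

For Item~3, Proposition~\ref{prop:region} gives rationals $t_0$, $p\neq0$, and $\varepsilon\in(0,1)$ such that $t\mapsto t_0+pt$ maps $\bigcup_{k\in\NN}[k,k+\varepsilon)$ into $R$. Apply Lemma~\ref{lem:machine} to a universal machine, with $N=\infty$, and transport the datasets along this map. To obtain $\Pi_R$, multiply the intervals of the program by $|p|$, and exchange past and future if $p<0$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:fold} uses the well-founded model only through the bound $H_0$. If the program is fixed and a valid $H_0$ is supplied in unary, the three problems are therefore in PSPACE. This is the same upper bound as for DatalogMTL without negation.
\end{remark}

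\section{Comparison with Previous Work}\label{sec:comparison}

We first compare Theorem~\ref{thm:main} with earlier results on DatalogMTL, and then turn to the methods from temporal logic on which we build.

The semantics we use is that of Pollaci \cite{Pollaci26}, who does not consider decision problems. The published decidability results for it over $\QQ$ that we know of concern positive and stratified programs \cite{Brandt18,Walega19,Cucala21}. Their well-founded models are two-valued, so they satisfy our hypothesis, although the bounds proved for them are lower. Item~3 of Theorem~\ref{thm:main} localizes the undecidability result of \cite{Walega24}. That result also holds for forward-propagating programs, which we do not claim for our reduction.

The algorithms for positive and stratified programs exploit the fact that the intended model is constant on cells. Under our hypothesis, no such discretization is possible.

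\begin{example}
Take the dataset $\{G@(0,1)\}$ and the rules
\begin{align*}
P&\leftarrow G\wedge\naf Q,&\Fail&\leftarrow(P\Un\top)\wedge\naf\Fail,\\
Q&\leftarrow G\wedge\naf P,&\Fail&\leftarrow(Q\Un\top)\wedge\naf\Fail.
\end{align*}
No atom is timed, so the undefined region is empty. The stable models are the partitions of $(0,1)$ into two dense sets $P$ and $Q$. None of them is constant on any open subinterval of $(0,1)$.
\end{example}

The stacking of unit intervals is due to Ouaknine, Rabinovich, and Worrell \cite{ORW09}, who proved that metric temporal logic is EXPSPACE-complete over bounded time. That logic has no inductive definitions. Moreover, our timeline is unbounded: choices may recur forever at isolated points, and a derivation may leave the stacked part and return to it. Lemmata~\ref{lem:weak} and~\ref{lem:fold} deal with this.

The decidability of the problem in Theorem~\ref{thm:pspace} already follows from Rabin's theorem on the monadic theory of $(\QQ,<)$ \cite{Rabin69}. What is new is the space bound, which Theorem~\ref{thm:main} needs in order to be tight. Reynolds \cite{Reynolds10} proved this bound for Until--Since logic over the reals. Rabinovich \cite{Rabinovich12} proved it, over many classes of linear orders, for any fixed finite set of modalities definable in existential monadic second-order logic. In Theorem~\ref{thm:pspace}, the recursive system is part of the input, and its leastness is a universal second-order condition.

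We take from these two papers the use of mosaics and the induction on what occurs inside an interval. The operations of sum, iteration, and shuffle go back to L\"auchli and Leonard \cite{LL66}. Ranks that certify stability go back to Fages \cite{Fages91}. Order types of value vectors have served as finite states over discrete time, in constraint LTL \cite{DD07} and in G\"odel temporal logic \cite{ADFM22}. Our additions are the rules that keep ranks well-founded across limits and shuffles, and the proof that ranks do not increase the nesting of these rules beyond a linear bound.

\section{Conclusions and Future Work}

We have shown that stable reasoning in DatalogMTL$^\neg$ over the rationals is decidable whenever the undefined region of the well-founded model has finite length, and we have determined its exact complexity in that case. Inside any undefined region of infinite length, it is undecidable. The approximation provided by AFT thus gives an effective test, applied to the program and the data together, that guarantees that the stable semantics can be decided.

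Our sharpness result concerns only where the undefined atoms lie. Programs with an undefined region of infinite length may still be decidable because of the operators they use, and combining the two kinds of restriction is a natural next step. Supported models are not covered, since the well-founded model does not approximate them. For these, the Kripke-Kleene model is the natural replacement. Finally, we do not know whether Theorem~\ref{thm:pspace} extends to arbitrary alternations of least and greatest fixpoints.

\end{document}
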